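# Computing stationary distributions via summary graphs: fixed cycles can diverge, random levels converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel aggregation computes the stationary distribution of a large Markov chain by relaxing on a hierarchy of summary graphs in a fixed order, such as a V-cycle or a W-cycle. It has been in use since 1994, but we know of no general convergence theorem for it, even a local one.

We show that no such theorem exists for a fixed order. Every cycle that relaxes on an intermediate level is unstable on some positive doubly stochastic matrix. This holds for power and Jacobi relaxation with any damping, and for Gauss–Seidel relaxation. We then show that drawing the level of each step independently at random repairs the method. With damped power steps it converges exponentially fast, from every positive start, for every irreducible chain and every hierarchy. On a class of non-reversible grid chains the total work is nearly linear.

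## 1 Introduction

Stationary distributions of large Markov chains are needed in queueing theory, web ranking and statistical physics. Simple relaxation methods such as the power method are slow when the chain mixes slowly.

Aggregation methods respond by merging states into supernodes. They improve the current vector on the resulting summary graph, and then spread the mass of each supernode over its members in the old proportions. Horton and Leutenegger [2] applied this recursively, and their multilevel scheme underlies later solvers [3, 4].

The theory has not followed the practice. With two levels, an exact coarse solve and one relaxation step, any damping guarantees local convergence [8, 9]. With more levels, particular cycles are known to fail on particular chains [10]. It has remained open whether **some** choice of cycle and damping works for all chains, and how to obtain a multilevel method that provably does.

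We answer both questions. The setting has a parallel in graph embedding. Zhou et al. [1] showed that a computation on a summary graph, followed by restoration, is exactly a computation on a degree-proportional reconstruction. They also used the fact that the entrywise logarithm passes through the restoration matrix. We take the current iterate as the degree sequence. The first fact then lifts one small unstable example to hierarchies of any depth. The second resembles the chain rule, which splits relative entropy into terms that a coarse step either leaves unchanged or updates exactly as a fine step would. Table 1 lists the outcome.

**Table 1.** Worst-case behaviour of aggregation methods.

| Schedule | Relaxation | Behaviour | Where |
|---|---|---|---|
| Two levels, one step per solve | damped power | locally convergent | [8, 9] |
| Two levels, several steps per solve | power or Jacobi, any damping | fails from almost every start | Theorem 1 |
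| Any cycle using an intermediate level | power or Jacobi, any damping | fails from almost every start | Theorem 1 |
| Any cycle using an intermediate level | Gauss–Seidel | unstable | Theorem 1 |
| **Independent random levels** | damped power | **globally convergent, explicit rate** | Theorem 2 |

Section 2 reviews earlier work and Section 3 describes the algorithms. Section 4 contains the results and their proofs, and Section 5 states what remains open.

## 2 Related Work

**Two-level aggregation.** Iterative aggregation originated in economic planning [5]. Mandel and Sekerka [6] proved local convergence for input–output systems. Marek and Mayer [7] obtained convergence for Markov chains when the number of relaxation steps is large enough for the given chain. Marek and Pultarová [8] and Earle and Van Koten [9] gave conditions for local convergence with a single step. The latter explicitly set aside repeated relaxation and V- or W-cycles.

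**Multilevel aggregation.** Horton and Leutenegger [2] use Gauss–Seidel relaxation, and De Sterck et al. [3, 4] use power and weighted Jacobi relaxation. The evidence for convergence in these papers is experimental. Closest to our negative result, Pultarová and Marek [10] derived an error propagation formula and showed that two-level convergence does not decide multilevel convergence. Pultarová [11] found divergence by Fourier analysis of cyclic chains. We also use Fourier modes, but treat all cycles and all damping factors at once.

**Randomized iterations.** Random subspace correction was analysed for symmetric positive definite systems by Griebel and Oswald [12]. In that setting every step decreases an energy, so fixed orders converge too. Our potential weights each term by the inverse of its update probability, a device from random block-coordinate iterations [13, 14]. Those works use a fixed Hilbert norm, whereas our iteration is nonlinear and needs an entropy. Almost-linear algorithms for stationary distributions are known by quite different means [15]. Our subject is the aggregation method itself.

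To our knowledge, no earlier work rules out all fixed cycles, or proves convergence of a multilevel aggregation scheme for all chains with parameters independent of the chain.

## 3 Preliminary

Throughout, $B$ is an irreducible column-stochastic matrix on a set $\mathcal V$ of $n$ nodes, and $\pi=B\pi$ is its stationary distribution. Logarithms and quotients of vectors are entrywise. Table 2 collects the notation.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal X$ | positive probability vectors on $\mathcal V$ |
| $x(S)$ | $\sum_{i\in S}x_i$ |
| $\mathcal V_\ell,\ n_\ell$ | supernodes of level $\ell$, and their number |
| $P_\ell,\ Q_\ell,\ R_\ell$ | membership, reconstruction and restoration matrices |
| $B_\ell$ | transition matrix of the summary graph of level $\ell$ |
| $W_\ell$ | total number of rows and nonzero entries in $B_\ell,\dots,B_L$ |
| $\mathrm{KL}(\pi\Vert x)$ | $\sum_i\pi_i\log(\pi_i/x_i)$ |

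### 3.1 Relaxation

Let $C$ be an irreducible column-stochastic matrix, $z$ a positive vector and $\omega\in(0,1]$ a damping factor. A relaxation performs the updates
$$z_j\leftarrow z_j+\omega_j\big((Cz)_j-z_j\big).$$

- *Power* relaxation updates all entries at once, with $\omega_j=\omega$.
- *Jacobi* relaxation updates all entries at once, with $\omega_j=\omega/(1-C_{jj})$.
- *Gauss–Seidel* relaxation updates them one at a time in index order, with $\omega_j=1/(1-C_{jj})$.

All three preserve positivity.

### 3.2 Graph Summarization

A vector $x\in\mathcal X$ defines a weighted digraph in which the edge $j\to i$ has weight $B_{ij}x_j$. Node $j$ then has out-degree $x_j$.

A *hierarchy* is a sequence of successively coarser partitions $\mathcal V_0,\dots,\mathcal V_L$, where $L\ge1$ and $\mathcal V_0$ consists of singletons. Levels $1,\dots,L-1$ are *intermediate*. We also put $\mathcal V_{L+1}=\{\mathcal V\}$. For $S\in\mathcal V_\ell$ define
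$$P_\ell(S,i)=\mathbb 1[i\in S],\qquad Q_\ell(i,S)=\mathbb 1[i\in S]\,\frac{x_i}{x(S)},\qquad R_\ell=P_\ell^{\mathrm T}.$$
The random walk on the summary graph has the irreducible transition matrix $B_\ell=P_\ell BQ_\ell$. Conversely, the *configuration-based reconstruction* [1] of a chain $C$ on $\mathcal V_\ell$ is the chain $Q_\ell CP_\ell$ on $\mathcal V$.

### 3.3 Multilevel Aggregation

On a level $\ell<L$ the algorithm relaxes its vector and forms the next summary graph from that vector. It calls itself on the summary once (V-cycle) or twice (W-cycle), multiplies the result by the reconstruction matrix, and relaxes again. On level $L$ it computes the stationary vector exactly. The hierarchy is kept fixed.

## 4 Theoretical analysis

We first rewrite the recursion as a sequence of maps on the original nodes. We then analyse periodic sequences and random sequences in turn.

### 4.1 Flattening the recursion

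**Definition 1 (Steps and cycles).** A *step on level $k$* replaces $x$ by $Q_kz'$. In a *relaxation step*, $z'$ is obtained by relaxing $z=P_kx$ with $B_k$. In a *solve*, $k=L$ and $z'$ is the stationary vector of $B_L$ with the same total mass as $x$. A *cycle* is a finite sequence of solves and relaxation steps on levels below $L$, with at least one step on level $0$. Each step may have its own damping factor.

Steps commute with scaling, so we may normalize at the end. A cycle thus defines an analytic map $\Phi:\mathcal X\to\mathcal X$ that fixes $\pi$.

**Lemma 1.** *A step $x\mapsto x'$ on level $k$ satisfies*
$$B_kz=P_kBx,\qquad P_kx'=z',\qquad \log x'=\log x+R_k\log(z'/z).\tag{1}$$
*The algorithm of Section 3.3 is a cycle. After $O(W_0)$ preprocessing, a relaxation step on level $k$ takes $O(W_k)$ arithmetic operations, in whatever order the levels are visited.*

*Proof.* The first two identities follow from $Q_kP_kx=x$ and $P_kQ_k=I$. Also $x'/x=R_k(z'/z)$. Each row of $R_k$ has a single nonzero entry, equal to $1$, so the logarithm passes through $R_k$.

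By (1), the step preserves all ratios inside supernodes of level $k$. Hence it leaves $Q_\ell$ and $B_\ell$ unchanged for $\ell\le k$. For $i\in S\subseteq S'$ we have $\frac{x_i}{x(S)}\frac{x(S)}{x(S')}=\frac{x_i}{x(S')}$. So summarizing or restoring one level at a time is the same as doing so directly, and the recursion is a composition of steps.

For the cost, store each $B_\ell$ and each supernode's share of its parent's mass. A step on level $k$ computes $z$ from the top down and relaxes it. It then recomputes the shares on levels $\ge k$ and the matrices on levels $>k$, each from the preceding level. ∎

### 4.2 Instability of fixed cycles

**Theorem 1.** *Fix $L$ and a cycle of one of the following types.*

- *(I) It uses power or Jacobi steps, at least one on an intermediate level.*
- *(II) It uses power or Jacobi steps on level $0$ only, contains a solve, and has two cyclically consecutive relaxation steps.*
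- *(III) It uses Gauss–Seidel steps, at least one on an intermediate level.*

*Then there are a doubly stochastic matrix $B$ with positive entries and a hierarchy, with an ordering of each level, such that:*

- *(a) Each level merges the supernodes of the preceding level in pairs. At $x=\pi$, the transition from a supernode to its partner is the strictly largest off-diagonal entry in its row and column.*
- *(b) The Jacobian of $\Phi$ at $\pi$ has spectral radius greater than $1$.*
- *(c) For types I and II, the set of $x\in\mathcal X$ with $\Phi^t(x)\to\pi$ has Lebesgue measure zero.*

By (a), aggregating along the strongest connections does not prevent the failure.

*Proof.* All our matrices are doubly stochastic, and all supernodes of a level have equal size. Let $\Pi_\ell$ denote averaging over the supernodes of level $\ell$. By (1), and since $Bx-x$ vanishes at the uniform vector, the steps linearize there as follows.

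- Updating a supernode $S$ subtracts $\omega_S\,\Pi_\ell(I-B)g$ from the perturbation $g$ on $S$.
- A solve adds the unique sum-zero vector $h=\Pi_Lh$ with $\Pi_L(I-B)(g+h)=0$.

Let $\mathcal J(B)$ be the product of these maps over the cycle. It is defined and rational in $B$ whenever $B_L$ is irreducible and all summaries have diagonal entries below $1$, even if $B$ is reducible. It fixes $\mathbf 1$. For irreducible $B$, the Jacobian of $\Phi$ is the map that $\mathcal J(B)$ induces on $\mathbb R^n/\mathbb R\mathbf 1$. Rotating the cycle does not change the nonzero eigenvalues.

**Two rings.** Let $m$ be a multiple of $4$. Define a chain $B_s$ on the triples
$$(j,u,\chi)\in\{1,2\}\times\mathbb Z_m\times\{0,1\},$$
whose coordinates we call ring, position and colour. Each move keeps the ring and flips the colour. On ring $2$ it adds $1$ to the position. On ring $1$ it adds a random element of $\{0,m/4,m/2,3m/4\}$, drawn from a law $\nu$ of full support.

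Split each node into equal twins indexed by $\{0,1\}^{L-1}$. Let $B_r=QB_sP$ be the configuration-based reconstruction for this splitting. With $R=P^{\mathrm T}$ we have $B_rR=RB_s$.

Level $1$ of the hierarchy forgets the ring, and each later level forgets one more twin bit. The exception is level $L$ for types I and III, which instead identifies $u$ with $u+m/2$. On every level, supernodes of colour $0$ come first.

Colours are never merged, so all summaries of $B_r$ have zero diagonal. The summaries on levels $\ge1$ are irreducible, because they allow both increments $0$ and $1$ and resample the twin bits.

**Lemma 2.** *For suitable $m$ and $\nu$, the spectral radius of $\mathcal J(B_r)$ exceeds $1$.*

*Proof.* Let $\zeta=e^{\mathrm i\theta}$ be one of the two primitive $m$-th roots of unity nearest to $1$. Thus $|\theta|\to0$ as $m\to\infty$, and we may choose the sign of $\theta$. Put
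$$a=1-\sum_v\nu(v)\zeta^v,\qquad b=1-\zeta,\qquad \Lambda=\begin{pmatrix}a&0\\0&b\end{pmatrix},\qquad T=I-\Lambda,\qquad \Pi=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
For any $m$ and either sign, we can choose $\nu$ to make $1-a$ any interior point of the square with vertices $\pm1,\pm\mathrm i$.

Consider the vectors $g=\gamma^\chi_j\zeta^{-u}$, constant across twins, where $\gamma^0,\gamma^1\in\mathbb C^2$. The matrix $B_r$ acts on them by $(\gamma^0,\gamma^1)\mapsto(T\gamma^1,T\gamma^0)$. Each $\Pi_\ell$ with $\ell\ge1$ acts as $\Pi$ on both components, except that $\Pi_L$ acts as $0$ for types I and III. For these two types the solve therefore acts as the identity.

We claim that for all but finitely many $a$, the action of the cycle on this space has an eigenvalue
$$\lambda=1-\varphi(a)\,b+O(|b|^2)\qquad(b\to0),\tag{2}$$
where $\varphi$ is a **nonconstant** rational function that depends only on the cycle.

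The claim implies the lemma. By the open mapping theorem we can fix an attainable $a$ with $\operatorname{Im}\varphi(a)\neq0$. Since $b=-\mathrm i\theta+O(\theta^2)$,
$$|\lambda|^2=1-2\theta\operatorname{Im}\varphi(a)+O(\theta^2).$$
This exceeds $1$ for one sign of $\theta$ and all large $m$. It remains to prove the claim.

*Type I.* Power and Jacobi steps coincide, since the diagonals vanish. They preserve the subspace $\gamma^0=\gamma^1$. On it, the $t$-th of the $N$ relaxation steps acts as
$$I-\begin{pmatrix}\alpha_t&\beta_t\\\beta_t&\alpha_t\end{pmatrix}\Lambda,\qquad(\alpha_t,\beta_t)=\begin{cases}(\omega_t,0)&\text{on level }0,\\(\omega_t/2,\omega_t/2)&\text{otherwise.}\end{cases}$$
At $b=0$ each factor is lower triangular and fixes $(0,1)^{\mathrm T}$. The eigenvalue $1$ of the product is simple unless $\prod_t(1-\alpha_ta)=1$. Outside this finite set of $a$, the eigenvalue and its eigenvector are analytic in $b$.

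Write the image of the eigenvector after $t$ steps as $(by_t,\,1-bv_t)+O(|b|^2)$, normalized so that $v_0=0$. Then $y_N=y_0$ and $\varphi=v_N$. Put $w_t=ay_t$. Comparing terms of order $b$ gives
$$w_t-w_{t-1}=-a(\alpha_tw_{t-1}+\beta_t),\qquad \varphi=\sum_t(\alpha_t+\beta_tw_{t-1}).\tag{3}$$
In particular $\varphi$ is rational.

Now let $a\downarrow0$ through real values. The recurrence preserves $[-1,0]$, so its periodic solution lies there and has increments $O(a)$. Put
$$\bar w=-\frac{\sum_t\beta_t}{\sum_t\alpha_t}<0,\qquad e_t=w_t-\bar w,\qquad r_t=\alpha_t\bar w+\beta_t.$$
Summing the recurrence over a period gives $\sum_t\alpha_te_{t-1}=0$. Hence $e_t=O(a)$ and $e_t-e_{t-1}=-ar_t+O(a^2)$. Periodicity also gives
$$\sum_t(e_t-e_{t-1})e_{t-1}=-\tfrac12\sum_t(e_t-e_{t-1})^2.$$
Therefore
$$\varphi(a)-\sum_t(\alpha_t+\beta_t\bar w)=\sum_tr_te_{t-1}=\frac1{2a}\sum_t(e_t-e_{t-1})^2+O(a^2)=\frac a2\sum_tr_t^2+O(a^2).$$
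A step on level $0$ has $r_t=\omega_t\bar w\ne0$, so $\varphi$ is nonconstant.

*Type II.* Again take $\gamma^0=\gamma^1=\gamma$. A solve preserves $\gamma_2-\gamma_1$ and returns $\frac{\gamma_2-\gamma_1}{a+b}(-b,a)$. The following run of relaxation steps applies $f(\Lambda)$, where $f(s)=\prod_t(1-\omega_ts)$. The solve and the run together multiply $\gamma_2-\gamma_1$ by
$$\frac{af(b)+bf(a)}{a+b}=1-\Big(\sum_t\omega_t+\frac{1-f(a)}a\Big)b+O(|b|^2).$$
The product of these factors over all runs is an eigenvalue, so $\varphi$ is the sum of the bracketed polynomials. In each of them the coefficient of $a$ is $-\sum_{s<t}\omega_s\omega_t$. This is never positive, and it is negative for a run of length at least two. So $\varphi$ is nonconstant.

*Type III.* Supernodes of the same colour do not interact. A step on level $\ell$ therefore performs
$$\gamma^0\leftarrow\gamma^0+\Pi_\ell(T\gamma^1-\gamma^0),\qquad\text{then}\qquad\gamma^1\leftarrow\gamma^1+\Pi_\ell(T\gamma^0-\gamma^1).$$
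Rotate the cycle and cut it into $N$ pieces. Piece $t$ consists of one step on level $0$ followed by $k_t\ge0$ intermediate steps. Put $N'=\sum_tk_t\ge1$.

Suppose a piece starts with $\gamma^1=\gamma$. Its first step gives $(T\gamma,T^2\gamma)$, whatever $\gamma^0$ is. The later states have the form $(T\gamma+s\mathbf 1,\ T^2\gamma+s'\mathbf 1)$. With $\tau=1-(a+b)/2$, an intermediate step sets
$$s\mathbf 1\leftarrow\Pi(T^3-T)\gamma+\tau s'\mathbf 1,\qquad\text{then}\qquad s'\leftarrow\tau s.$$
So the piece acts on $\gamma^1$ as
$$T^2-\sigma_t\,\Pi T(I-T^2),\qquad\sigma_t=\sum_{j=1}^{k_t}\tau^{2j-1}.$$
At $b=0$ these matrices are lower triangular and fix $(0,1)^{\mathrm T}$. The other eigenvalue of their product is a polynomial in $a$ that vanishes at $a=1$. It thus differs from $1$ for all but finitely many $a$.

Expand as for type I, now with $w_t=\frac12(1-(1-a)^2)y_t$ and with $\sigma_t$ evaluated at $b=0$. This gives
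$$y_t=y_{t-1}-2w_{t-1}-\sigma_t\big((1-a)w_{t-1}+1\big),\qquad\varphi=2N+\sum_t\sigma_t\big((1-a)w_{t-1}+1\big).$$
At $a=1$ we have $\sigma_t=\frac23(1-4^{-k_t})$. At most $\min(N,N')$ of these are nonzero, so
$$\varphi(1)<2N+\tfrac23\min(N,N').$$
As $a\to0$ the recurrence becomes $y_t=\big(1-(2+k_t)a+O(a^2)\big)y_{t-1}-k_t+O(a)$. Its periodic solution satisfies $w_t\to-N'/(2N+N')$. Hence
$$\varphi(a)\to2N+\frac{2NN'}{2N+N'}\ \ge\ 2N+\tfrac23\min(N,N').$$
So $\varphi$ is nonconstant in this case too. ∎

We return to Theorem 1.

**Making partners the strongest connections.** Let $Y=\frac1L\sum_{k=1}^L\Pi_k$ and $B'=(1-\eta)B_r+\eta Y$. By continuity, fix $\eta\in(0,1)$ so small that $\mathcal J(B')$ has spectral radius above $1$.

Write $J_q$ for the $q\times q$ matrix with all entries $1/q$. We reconstruct a second time, setting
$$B''=(1-\eta)\,B_r\otimes J_q+\eta\,Y\otimes I_q.$$
Use $q$ disjoint copies of the hierarchy, and list the copies of each supernode consecutively. There are no transitions between distinct copies of one supernode, and the summaries of $B''$ have the same diagonal entries as those of $B'$. So on vectors that are constant across copies, every linearized step for $B''$ agrees with the one for $B'$. The unstable eigenvalue therefore survives for every $q$.

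In the level-$\ell$ summary, the term $\Pi_{\ell+1}$ of $Y$ contributes $\eta/(2L)$ to transitions between partners and nothing to other off-diagonal entries. Each other term of $Y$ contributes at least as much to partners as to non-partners. The term $B_r\otimes J_q$ contributes at most $1/q$ to any entry. Thus (a) holds for $q>2L/\eta$. Since $n_\ell\ge q$, we may also take $q$ so large that no damping factor in the cycle equals any $1-1/n_\ell$.

Finally let
$$B=(1-s)B''+s\,\frac{I+J_n}2.$$
For all small $s>0$ this matrix is positive and satisfies (a) and (b).

**Proof of (c).** We adapt an argument used for saddle points in optimization [17]. If the cycle has a solve, let $\mathcal M\subset\mathcal X$ be the image of the solve. It is a connected analytic manifold of dimension $n-n_L$, parametrized by $Q_L$. Otherwise let $\mathcal M=\mathcal X$.

At $s=1$, a linearized relaxation step acts on $\mathbb R^n/\mathbb R\mathbf 1$ as $I-c\,\Pi_\ell$. Here $c=\omega/2$ or $c=\omega/(1-1/n_\ell)$, so $c\neq1$. A solve acts as $I-\Pi_L$. These maps commute, so the Jacobian has $\dim\mathcal M$ nonzero eigenvalues, counted with multiplicity. The coefficients of its characteristic polynomial are rational in $s$. It therefore has at least that many nonzero eigenvalues for all but finitely many $s$. Fix a small $s$ with this property.

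Write $\Phi=\Phi_2\circ\Phi_1$, where $\Phi_1:\mathcal X\to\mathcal M$ ends with the first solve. If there is no solve, take $\Phi_1=\Phi$. The map $\Psi=\Phi_1\circ\Phi_2$ of $\mathcal M$ has the same nonzero eigenvalues at $\pi$ as $\Phi$. So $D\Psi(\pi)$ is invertible and $D\Phi_1(\pi)$ is onto. By analyticity, both maps have full rank outside null sets. Preimages of null sets under them are therefore null.

We use the centre-stable manifold theorem [16, Theorem III.7]. For a $C^1$ local diffeomorphism, it places all points whose forward orbits stay sufficiently near a fixed point in an embedded disc. The dimension of the disc is the number of eigenvalues of modulus at most $1$. By (b), the disc $Z$ for $\Psi$ at $\pi$ is null in $\mathcal M$.

If $\Phi^t(x)\to\pi$, then $\Psi^t(\Phi_1x)\to\pi$. Hence $x$ lies in the null set $\Phi_1^{-1}\big(\bigcup_t\Psi^{-t}(Z)\big)$. ∎

For power relaxation this yields a complete classification. Call a cycle *safe* if its Jacobian at $\pi$ has spectral radius below $1$ for every positive $B$ and every hierarchy.

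**Corollary 1.** *A cycle with power relaxation is safe if and only if it relaxes on level $0$ only, and either has no solve or has no two cyclically consecutive relaxation steps.*

*Proof.* Theorem 1 gives necessity. For sufficiency, a cycle without a solve is multiplication by a positive stochastic matrix, which is safe.

Otherwise, after rotating and deleting repeated solves, the cycle is a product of pairs. Each pair is a solve followed by multiplication by some $B_\omega=(1-\omega)I+\omega B$. The solves for $B$ and $B_\omega$ coincide. Let $E$ be the Jacobian of a pair, and let $\bar\Pi=I-Q_LP_L$ at $x=\pi$. Earle and Van Koten [9, Theorem 1] prove $\|\bar\Pi E\|<1$ in $\ell^2(1/\pi)$ whenever $B_\omega$ and $B_\omega^{\mathrm T}B_\omega$ are irreducible. Also $E=E\bar\Pi$, because a solve ignores the masses of the supernodes. So any product of such Jacobians has spectral radius below $1$. ∎

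### 4.3 Error analysis for random levels

Fix $\omega\in(0,1)$ and positive probabilities $p_0,\dots,p_L$ with sum $1$. Put $M_\ell=p_0+\dots+p_\ell$.

**Definition 2 (Random-level aggregation).** Given $x^t$, draw a level from $(p_0,\dots,p_L)$ independently of the past. Obtain $x^{t+1}$ by one power step on that level with damping $\omega$. No solve is used.

The rate depends on how well connected the supernodes are in the undirected network with conductances $c_{ij}=B_{ij}\pi_j+B_{ji}\pi_i$. For $S\subseteq\mathcal V$ put
$$\mathcal E_S(g)=\sum_{\{i,j\}\subseteq S}c_{ij}(g_i-g_j)^2,\qquad \operatorname{osc}_Sg=\max_Sg-\min_Sg.$$
Let $\mathbb E_S$ and $\operatorname{Var}_S$ refer to $\pi$ conditioned on $S$. Let $\kappa(S)$ and $\mu(S)$ be the least constants such that, for all $g$,
$$\pi(S)(\operatorname{osc}_Sg)^2\le\kappa(S)\,\mathcal E_S(g),\qquad\pi(S)\operatorname{Var}_Sg\le\mu(S)\,\mathcal E_S(g).\tag{4}$$
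Both are $\infty$ if $S$ is disconnected. The constant $\kappa(S)$ is a commute time: it equals $\pi(S)$ times the largest effective resistance in the network induced on $S$. The constant $\mu(S)$ is a relaxation time. Set
$$\kappa_\ell=\min_{\ell<k\le L+1}\ \max_{S\in\mathcal V_k}\kappa(S),\qquad\Gamma_\kappa=\frac4{\omega(1-\omega)}\sum_{\ell=0}^L\frac{\kappa_\ell}{M_\ell},$$
and define $\mu_\ell$ and $\Gamma_\mu$ in the same way. The choice $k=L+1$ shows that all these numbers are finite.

**Theorem 2.** *For every irreducible $B$, every hierarchy and every $x^0\in\mathcal X$,*
$$\mathbb E\,\mathrm{KL}(\pi\Vert x^t)\le p_0^{-1}\,e^{-t/\Gamma_\kappa}\,\mathrm{KL}(\pi\Vert x^0)\qquad\text{for all }t\ge0.\tag{5}$$
*Almost surely $x^t\to\pi$, and*
$$\limsup_{t\to\infty}\frac1t\log\mathrm{KL}(\pi\Vert x^t)\le-\frac1{\Gamma_\mu}.\tag{6}$$

*Proof.* Let $K_\ell(x)=\mathrm{KL}(P_\ell\pi\Vert P_\ell x)$. The log-sum inequality gives $K_0\ge K_1\ge\dots\ge K_{L+1}=0$. With $B_\omega=(1-\omega)I+\omega B$, define
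$$V_\ell=K_\ell-K_{\ell+1},\qquad F=\sum_{\ell=0}^L\frac{V_\ell}{M_\ell},\qquad D(x)=K_0(x)-K_0(B_\omega x).$$
Then $K_0\le F\le K_0/p_0$. We need two lemmas.

**Lemma 3.** *$\mathbb E[F(x^{t+1})\mid x^0,\dots,x^t]=F(x^t)-D(x^t)$.*

*Proof.* Let $x'$ result from $x$ by a step on level $k$. By (1), $P_kx'=P_kB_\omega x$. So $V_\ell(x')=V_\ell(B_\omega x)$ for $\ell\ge k$.

For $\ell\le k$, the last identity in (1) gives
$$K_\ell(x')=K_\ell(x)-\langle P_k\pi,\log(z'/z)\rangle.$$
The correction does not depend on $\ell$, so $V_\ell(x')=V_\ell(x)$ for $\ell<k$.

Thus $V_\ell$ becomes $V_\ell(B_\omega x)$ with probability $M_\ell$ and is otherwise unchanged. The expected change in $F$ is $\sum_\ell\big(V_\ell(B_\omega x)-V_\ell(x)\big)=-D(x)$. ∎

**Lemma 4.** *Let $g=\log(x/\pi)$. Then $F(x)\le\Gamma_\kappa D(x)$. If $\operatorname{osc}_{\mathcal V}g\le1$, then also $F(x)\le\Gamma_\mu D(x)$.*

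*Proof.* We first bound $D$ from below. For each $i$, the weights $B_{ij}\pi_j/\pi_i$ sum to $1$. Moreover $\sum_{i,j}B_{ij}\pi_j(g_j-g_i)=0$. Concavity of the logarithm therefore gives
$$D(x)=\sum_i\pi_i\log\sum_j\frac{B_{ij}\pi_j}{\pi_i}\big(1-\omega+\omega e^{g_j-g_i}\big)\ \ge\ \sum_{i,j}B_{ij}\pi_j\,\psi(g_j-g_i),$$
where $\psi(s)=\log(1-\omega+\omega e^s)-\omega s$.

We have $\psi(0)=\psi'(0)=0$ and $\psi''(s)\ge\omega(1-\omega)e^{-|s|}$. With $\rho(s)=\min(s^2,|s|)$, it follows that
$$\psi(s)\ge\omega(1-\omega)\big(e^{-|s|}-1+|s|\big)\ge\frac{\omega(1-\omega)}e\,\rho(s).$$
Put $\Sigma_S=\sum_{\{i,j\}\subseteq S}c_{ij}\,\rho(g_i-g_j)$. Then for every level $k$,
$$\sum_{S\in\mathcal V_k}\Sigma_S\le\frac e{\omega(1-\omega)}\,D(x).\tag{7}$$

Next we bound $V_\ell$ from above. For $k>\ell$,
$$V_\ell\le K_0-K_k=\sum_{S\in\mathcal V_k}\pi(S)H_S,\qquad H_S=\log\mathbb E_Se^g-\mathbb E_Sg.\tag{8}$$
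Fix $S$ and let $\Delta=\operatorname{osc}_Sg$. If $\Delta=0$ then $H_S=0$, so assume $\Delta>0$ and put $r=\lceil\Delta\rceil$. Hoeffding's lemma and the trivial bound $H_S\le\Delta$ give
$$H_S\le\min(\Delta^2/8,\ \Delta)\le\tfrac98\,\Delta^2/r.$$

Now apply the standard truncation argument for Sobolev inequalities. Cut $[\min_Sg,\max_Sg]$ into $r$ intervals of length $\Delta/r\le1$, and clamp $g$ to each interval. Each clamped function has oscillation $\Delta/r$ on $S$. Across a pair $\{i,j\}\subseteq S$, their absolute increments are at most $1$ and sum to $|g_i-g_j|$. The squares of these increments thus sum to at most $\rho(g_i-g_j)$.

Summing the first inequality of (4) over the $r$ functions yields $\pi(S)\Delta^2/r\le\kappa(S)\Sigma_S$. Hence
$$\pi(S)H_S\le\tfrac98\,\kappa(S)\,\Sigma_S.$$
Combine this with (7) and (8), for the level $k$ that attains $\kappa_\ell$. Since $9e/8<4$, we get $V_\ell\le\frac{4\kappa_\ell}{\omega(1-\omega)}D$. Dividing by $M_\ell$ and summing proves the first claim.

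If $\operatorname{osc}_{\mathcal V}g\le1$, then $\Sigma_S=\mathcal E_S(g)$. The bound $e^u\le1+u+u^2$ for $|u|\le1$ gives $H_S\le\operatorname{Var}_Sg$. So $\pi(S)H_S\le\mu(S)\Sigma_S$, and the second claim follows in the same way. ∎

We now finish the proof of Theorem 2. The two lemmas give $\mathbb EF(x^{t+1})\le e^{-1/\Gamma_\kappa}\,\mathbb EF(x^t)$, which implies (5). The right side of (5) is summable in $t$. So almost surely $\mathrm{KL}(\pi\Vert x^t)\to0$, and hence $x^t\to\pi$.

Let $N_t$ count the times $s<t$ with $\operatorname{osc}_{\mathcal V}\log(x^s/\pi)\le1$. Then $N_t/t\to1$ almost surely. By the two lemmas, $e^{N_t/\Gamma_\mu}F(x^t)$ is a nonnegative supermartingale, so it is almost surely bounded. This proves (6). ∎

### 4.4 Bounding the work

The probabilities can be chosen without knowing $\pi$, by spending equal expected work on each level.

**Corollary 2.** *Take $\omega=\frac12$ and $p_\ell\propto1/W_\ell$. Let $K=\mathrm{KL}(\pi\Vert x^0)$ and $0<\varepsilon\le K$. Random-level aggregation reaches $\mathbb E\,\mathrm{KL}(\pi\Vert x^t)\le\varepsilon$ with expected number of operations*
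$$O\Big(W_0+L\sum_{\ell=0}^L\kappa_\ell W_\ell\cdot\log\frac{W_0K}\varepsilon\Big).$$

*Proof.* Write $p_\ell=c/W_\ell$. By Lemma 1, a step has expected cost $O(cL)$. Since $M_\ell\ge p_\ell$, we have $\Gamma_\kappa\le16c^{-1}\sum_\ell\kappa_\ell W_\ell$. Also $1/p_0\le(L+1)W_0\le W_0^2$. Now apply (5). ∎

**Corollary 3.** *Fix $d\ge2$ and $\delta>0$. Let $B$ be a nearest-neighbour chain on the grid $\{1,\dots,2^{L+1}\}^d$, with $c_{ij}\ge\delta\max_k\pi_k$ on every grid edge. Let level $\ell$ consist of the dyadic cubes of side $2^\ell$. Then the work in Corollary 2 is*
$$O\Big(n\log^3n\,\log\frac{nK}\varepsilon\Big)\ \text{ for }d=2,\qquad O\Big(n\log^2n\,\log\frac{nK}\varepsilon\Big)\ \text{ for }d\ge3.$$
*For $d\ge3$ and $p_\ell\propto6^\ell$, the asymptotic work per digit of accuracy is $O(n)$ almost surely.*

*Proof.* We have $L=O(\log n)$ and $W_\ell=O(n2^{-d\ell})$. In a cube of side $s$ with unit conductances, effective resistances are $O(\log s)$ for $d=2$ and $O(1)$ for $d\ge3$ [18]. Hence $\kappa_\ell W_\ell$ is $O(n\log n)$ and $O(n)$ respectively. This gives the two bounds.

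The Laplacian of such a cube has spectral gap of order $s^{-2}$, so $\mu_\ell=O(4^\ell)$. With $p_\ell=6^\ell p_0$ we get $\Gamma_\mu=O(1/p_0)$. For $d\ge3$ a step has expected cost $O\big(p_0n\sum_\ell(6/2^d)^\ell\big)=O(p_0n)$. Apply (6) and the strong law of large numbers. ∎

The hypothesis holds if $\pi$ is within a constant factor of uniform and each edge is crossed in at least one direction with probability bounded below. One-way edges and strong circulating drift are allowed. By comparison, the damped power method needs order $n^{1+2/d}$ operations per digit already for the simple random walk on the grid.

## 5 Conclusion

Whether multilevel aggregation converges for all Markov chains depends on how the levels are scheduled. Every fixed cycle that uses an intermediate level is unstable on some positive chain, and damping the power or Jacobi steps does not help. Independent random levels converge on every irreducible chain, at a rate governed by commute times inside the supernodes.

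The results have limits. The chain in Theorem 1 depends on the cycle, so a given cycle may still work well on a given application. For Gauss–Seidel we prove instability for one ordering, and not failure from almost every start. Theorem 2 assumes power steps, exact arithmetic and a fixed hierarchy, and its global constant can be large when $\pi$ varies widely inside a supernode. Extending it to hierarchies that are rebuilt during the iteration is the natural next problem.
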